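# Preconditioning by redundant constraints: iteration complexity and facet counts in input-constrained model predictive control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Preconditioners for the dual fast gradient method in model predictive control (MPC) rescale the inequality constraints one by one. In this paper, we ask how few iterations suffice if the preconditioner may also append any number of redundant constraints. We answer this for linear-quadratic MPC with polytopic input constraints, a terminal constraint on the $r\ge1$ unstable modes, and no eigenvalue on the unit circle. Let $N$ be the horizon, let the initial state range over the feasible set shrunk by a factor $\beta\le1$, and set $\theta=\min\{N,1+\log\frac1{1-\beta}\}$. Let $f(T)$ be the number of facets of the set of unstable states that can be steered to zero in $T$ steps (to the terminal set, if $T>N$). An explicit preconditioner attains relative accuracy $\epsilon$ in $O(\sqrt{f(c_1\theta)/\epsilon})$ iterations, which is $O(\theta^{(r-1)/2}/\sqrt\epsilon)$. For plants with algebraic data, every preconditioner needs $\Omega(\sqrt{f(c_2\theta)})$ iterations to attain accuracy $1/2$. Here $c_1,c_2>0$ are constants. Without redundant constraints, the count is exponential in $\theta$. With one unstable mode, the new bound is independent of the horizon and holds up to the boundary of the feasible set, at $O(N)$ flops per iteration.**

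## I. Introduction

Fast gradient methods applied to the dual problem are attractive in MPC because their iterations are cheap and their number can be bounded offline [1], [2], [3]. The bounds depend on the Lipschitz constant of the dual gradient and on the norm of the optimal dual variables. In [1], this norm is bounded for initial states in $\beta\mathbb X_N$, the feasible set scaled by $\beta<1$, and the preconditioner is chosen to minimize the resulting iteration bound. That bound grows like $1/(1-\beta)$ and says nothing at $\beta=1$.

Other metrics for the dual problem are developed in [4]. Horizon-independent eigenvalue bounds are given in [5], where it is noted that no such bound is known for the dual variables. A horizon-independent preconditioner for the primal method is given in [6]. In the dual methods, the inequalities are preconditioned by a positive diagonal matrix, so that the projection remains a clipping.

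The projection also remains a clipping if the preconditioner is a *rectangular* nonnegative matrix, that is, if redundant constraints are appended. This only enlarges the null space of the dual Hessian, so the usual condition number cannot reveal a benefit. The criterion of [1] can, since new rows may allow much smaller dual variables. We therefore ask for the best iteration count over all such preconditioners.

For input-constrained plants with no eigenvalue on the unit circle, the answer at fixed accuracy is the square root of a facet count, up to constant factors in the count and in the horizon at which it is taken. Theorem 2 gives the preconditioner. It replaces $1/(1-\beta)$ by a power of its logarithm, and it covers $\beta=1$. Theorem 3 shows that square preconditioners are exponentially slower. Theorem 4 gives the matching lower bound for plants with algebraic data. The lower bounds concern the iterates themselves, and not only an estimate of them. Active state constraints are not treated.

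Redundancy has been used for acceleration elsewhere. Multilevel methods can be viewed as iterations on overcomplete systems [7], conic decompositions underlie multilevel methods for obstacle problems [8], and surrogate constraints are formed online in [9]. Our counting argument resembles the hiding sets of [10]. We are not aware of earlier bounds on what offline redundancy can achieve in parametric quadratic programming.

## II. Problem setup and preliminaries

We consider the problem

$$
\begin{aligned}
V_N(\bar x):=\min\ &\tfrac12\sum_{t=0}^{N-1}(x_t^TQx_t+u_t^TRu_t)+\tfrac12x_N^TQ_Nx_N\\
\text{s.t. }\ &x_{t+1}=Ax_t+Bu_t,\quad u_t\in\mathcal U,\quad z_N\in\mathcal Z,\quad x_0=\bar x,
\end{aligned}\tag{1}
$$

where $Q,Q_N,R\succ0$ and $z$ is the unstable part of the state.

*Assumption 1:* The state is $x=(z,w)$ with $z\in\mathbb R^r$, $1\le r\le N$, and

$$z_{t+1}=\Lambda z_t+\Gamma u_t,\qquad w_{t+1}=A_sw_t+B_su_t .$$

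The eigenvalues of $\Lambda$ lie outside the unit circle, those of $A_s$ lie inside it, and $(\Lambda,\Gamma)$ is controllable. The sets $\mathcal U=\{u\mid C_uu\le d_u\}$ and $\mathcal Z=\{z\mid C_fz\le d_f\}$ are compact, with $d_u>0$ and $d_f\ge0$.

The choice $\mathcal Z=\{0\}$, used in [11], is allowed. We fix a compact convex set $\mathcal W\ni0$ and let $\mathbb X_N$ be the set of feasible $\bar x=(\bar z,\bar w)$ with $\bar w\in\mathcal W$. For $\beta\in(0,1]$ we define

$$\theta:=\min\{N,\ 1+\log\tfrac1{1-\beta}\},$$

with $\theta=N$ if $\beta=1$.

With all states and inputs collected in $\mathbf y$, problem (1) is to minimize $J(\mathbf y)=\frac12\mathbf y^T\mathbf H\mathbf y$ subject to $\mathbf A\mathbf y=\mathbf b\bar x$ and $s(\mathbf y):=\mathbf d-\mathbf C\mathbf y\ge0$. The equalities include $x_0=\bar x$.

*Definition 1:* A *preconditioner* $(E,F,K)$ replaces the constraints by

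$$E(\mathbf A\mathbf y-\mathbf b\bar x)=0,\qquad F(\mathbf C\mathbf y-\mathbf d)+K(\mathbf A\mathbf y-\mathbf b\bar x)\le0. \tag{2}$$

Here $E$ is invertible and $K$ is arbitrary. The matrix $F$ is entrywise nonnegative, has any finite number of rows, and contains a positive multiple of every unit row. The matrices may depend on $N,\beta,\epsilon$ but not on $\bar x$. The preconditioner is *square* if $F$ is square, that is, diagonal up to the order of its rows.

The preconditioners in [1] are square with $K=0$. We write the left-hand sides in (2) as $\rho(\mathbf y,\bar x)$, with Jacobian $\mathcal A$ with respect to $\mathbf y$. The dual function is $D(\nu)=\min_{\mathbf y}J(\mathbf y)+\nu^T\rho(\mathbf y,\bar x)$. Its gradient has Lipschitz constant $L=\|\mathcal A\mathbf H^{-1}\mathcal A^T\|$, so

$$\mathcal A^T\mathcal A\preceq L\mathbf H. \tag{3}$$

*Algorithm 1* (as in [1]): Set $\nu^0=\nu^{-1}=0$. For $k\ge0$,

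$$\zeta^k=\nu^k+\tfrac{k-1}{k+2}(\nu^k-\nu^{k-1}),\qquad \nu^{k+1}=\operatorname{proj}\big(\zeta^k+\tfrac1L\nabla D(\zeta^k)\big),$$

where $\operatorname{proj}$ clips the inequality multipliers at zero.

For every dual optimum $\nu^*$ and $k\ge1$ we have [1, Proposition 2], [12]

$$V_N(\bar x)-D(\nu^k)\le\frac{2L\|\nu^*\|^2}{(k+1)^2}. \tag{4}$$

*Definition 2:* The *iteration count* of a preconditioner is the least $k_0$ such that $V_N(\bar x)-D(\nu^k)\le\epsilon V_N(\bar x)$ for all $k\ge k_0$ and all $\bar x\in\beta\mathbb X_N$. Its minimum over all preconditioners is denoted by $k^*(\epsilon,\beta)$. Throughout, $0<\epsilon\le\frac12$.

### A. Notation

Constants may depend on the plant, the cost matrices, the constraint data and $\mathcal W$. They never depend on $N,\beta,\epsilon,\bar x$ or the preconditioner. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. The letter $c$ denotes a positive constant that may change between occurrences. The norm $\|\cdot\|$ is Euclidean. Minima and positive parts of vectors are entrywise.

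### B. The feasible set

Let $\omega=(\omega_0,\dots,\omega_N)=(u_0,\dots,u_{N-1},z_N)$. Its constraint sets are $\mathcal U_t=\mathcal U$ for $t<N$ and $\mathcal U_N=\mathcal Z$. We denote their data by $(C_t,d_t)$, their support functions by $h_t$, and their product by $\Omega$. The dynamics give

$$z_0=M\omega:=\sum_{t=0}^NM_t\omega_t,\qquad M_t=-\Lambda^{-t-1}\Gamma\ \ (t<N),\qquad M_N=\Lambda^{-N}.$$

Solving for $z$ backward and for $w$ forward gives the trajectory $\mathbf y=Y\omega+Y_s\bar w$. The blocks of $Y$ and $Y_s$ decay geometrically. Hence these maps and their transposes are bounded, uniformly in $N$, in both the Euclidean norm and the maximum norm. The pair $(\omega,\bar w)$ is feasible for $\bar x=(\bar z,\bar w)$ exactly when $\omega\in\Omega$ and $M\omega=\bar z$.

For $r\le T\le N+1$, define the Minkowski sum

$$P_T:=\sum_{t<T}M_t\,\mathcal U_t,$$

and let $f(T)$ be its number of facets. A real $T$ is rounded down and clipped to this range. The polytope $P_T$ is full-dimensional. For $T\le N$ it is the set of unstable states that can be steered to zero in $T$ steps, and $\mathbb X_N=P_{N+1}\times\mathcal W$. Each facet is parallel to $r-1$ independent vectors of the form $M_t(v-v')$, with $v,v'$ vertices of $\mathcal U_t$. Therefore

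$$f(T)\lesssim T^{r-1}. \tag{5}$$

Choose a norm $|\cdot|_*$ in which $\Lambda^{-T}$, the inverse transpose of $\Lambda$, is a strict contraction. Put $\pi_t(p)=|(\Lambda^{-t})^Tp|_*$. There are constants $0<\alpha_0\le\alpha<1$ such that

$$\alpha_0\pi_t(p)\le\pi_{t+1}(p)\le\alpha\pi_t(p),\qquad \|M_t^Tp\|\lesssim\pi_t(p). \tag{6}$$

Controllability gives

$$\pi_t(p)\lesssim\sum_{j=t}^{t+r-1}\|M_j^Tp\|\qquad(t+r\le N). \tag{7}$$

## III. Lagrange multiplier norm bounds

Near the boundary of $\mathbb X_N$ the multipliers of (1) can be exponentially large. In this section we show that their large part is a sum of at most $r$ facet certificates. We then construct rows that represent this part with small coefficients. We begin with the optimal value.

*Lemma 1:* For $\bar x\in\beta\mathbb X_N$ we have $V_N(\bar x)\lesssim\theta$.

*Proof.* Compactness gives $V_N(\bar x)\lesssim N$, which settles $\beta=1$. Let $\beta<1$ and $\bar z=\beta M\omega$ with $\omega\in\Omega$. Put $T'=r+\lceil c(1+\log\frac1{1-\beta})\rceil$ with $c$ large. If $T'>N$, then $N\lesssim\theta$ and we are done.

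Otherwise, set the blocks $t\ge T'$ of $\beta\omega$ to zero. This changes its image under $M$ by $O(\alpha^{T'})$. By controllability, the change is undone by a correction of size $O(\alpha^{T'})$ to the first $r$ inputs. For large $c$ each block of the correction lies in $(1-\beta)\mathcal U$, so the result is feasible. Its cost is $O(T')$. □

Let

$$\mathcal S_t(a)=\operatorname{argmin}\{d_t^T\mu\mid C_t^T\mu=a,\ \mu\ge0\}.$$

By linear programming duality, the optimal value is $h_t(a)$. If $v$ maximizes $a^Tv$ over $\mathcal U_t$, then $\mathcal S_t(a)$ consists of the feasible $\mu$ that are supported on constraints active at $v$. Solution sets of linear programs are Lipschitz in the right-hand side [13]. That is, every point of $\mathcal S_t(a)$ is within $O(\|a-a'\|)$ of $\mathcal S_t(a')$.

For $p\in\mathbb R^r$, the *certificate* $q(p)$ is the vector whose block $t$ is the least-norm element of $\mathcal S_t(M_t^Tp)$. It is positively homogeneous in $p$. Since $0\in\mathcal S_t(0)$, we have $\|q(p)_t\|\lesssim\|M_t^Tp\|$. Whenever $\mathbf A\mathbf y=\mathbf b\bar x$,

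$$q(p)^Ts(\mathbf y)=\gamma_p(\bar x):=q(p)^T\mathbf d-p^T\bar z. \tag{8}$$

Thus the difference of the two sides is a linear combination of the equality residuals. In particular, $\mathbf C^Tq(p)\in\operatorname{range}\mathbf A^T$.

Identity (8) says that the slacks share a budget $\gamma_p(\bar x)$. The new rows state that certain groups of slacks respect this budget.

Let $q\ge0$ have distinct positive entries $\ell_1>\ell_2>\cdots$. Let $q^{[j]}$ be $q$ with all entries larger than $\ell_j$ set to zero. Put

$$I_j=[1/\ell_{j-1},\,1/\ell_j],\qquad \sigma_j=\big(|I_j|/\|q^{[j]}\|_1\big)^{1/2},$$

where $1/\ell_0:=0$ and $|I_j|$ is the length of $I_j$. Let $G(q)$ be the matrix with rows $\sigma_j(q^{[j]})^T$.

*Lemma 2:* We have $\|G(q)\|\le1$. For all $a,\tau>0$ there is a vector $\xi\ge0$ with

$$G(q)^T\xi=\min\{aq,\tau\},\qquad \|\xi\|^2\le\tau\|\min\{aq,\tau\}\|_1 .$$

Moreover, $\xi_j>0$ only if $aq_l>\tau$ for every entry $l$ that is set to zero in forming $q^{[j]}$.

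*Proof.* If $q_l>0$, then $q_l^{[j]}=q_l$ exactly for those $j$ whose intervals $I_j$ partition $[0,1/q_l]$. Hence $\sum_j|I_j|q^{[j]}_l\le1$. By the Cauchy–Schwarz inequality,

$$\|G(q)v\|^2\le\sum_j|I_j|\sum_lq_l^{[j]}v_l^2\le\|v\|^2 .$$

Let $m_j$ be the length of $I_j\cap[0,a/\tau]$ and put $\xi_j=\tau m_j/\sigma_j$. Entry $l$ of $G(q)^T\xi$ is $\tau q_l\min\{a/\tau,1/q_l\}$, as required. Since $m_j\le|I_j|$,

$$\|\xi\|^2\le\tau^2\sum_jm_j\|q^{[j]}\|_1=\tau\|\min\{aq,\tau\}\|_1 .$$

Finally, if $j\ge2$ and $m_j>0$, then $a\ell_{j-1}>\tau$, and the deleted entries are at least $\ell_{j-1}$. For $j=1$ no entry is deleted. □

*Definition 3:* The *facet preconditioner of order $T$* keeps the constraints of (1) unchanged. For every outer unit facet normal $p$ of $P_T$, with $q=q(p)$, it appends the rows

$$\frac{\sigma_j}{\sqrt{f(T)}}\Big((q^{[j]})^Ts(\mathbf y)-\gamma_p(\bar x)\Big)\le0,\qquad j=1,2,\dots \tag{9}$$

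By (8), the bracket equals $(q-q^{[j]})^T(\mathbf C\mathbf y-\mathbf d)$ plus a combination of equality residuals. So this is a preconditioner in the sense of Definition 1.

*Theorem 1:* Under Assumption 1 there is a constant $c_1$ with the following property. For the facet preconditioner of order $T=c_1\theta$ and every $\bar x\in\beta\mathbb X_N$, some dual optimum satisfies

$$\|\nu^*\|^2\lesssim f(T)\,V_N(\bar x).$$

*Proof.* Write $V=V_N(\bar x)$. Let $\mathbf y^*$ and $\omega^*$ be optimal, and put $g=Y^T\mathbf H\mathbf y^*$. Then $\|g\|^2\lesssim V$. Since $\Omega$ and $\mathcal W$ are entrywise bounded, also $\|g\|_\infty\lesssim1$. The optimality conditions in the variable $\omega$ give a $p\in\mathbb R^r$ such that $M_t^Tp-g_t$ is normal to $\mathcal U_t$ at $\omega^*_t$ for all $t$.

*Step 1: size of $p$.* For $t<N$, either $u_t^*$ is on the boundary of $\mathcal U$, so that $\|u_t^*\|\gtrsim1$, or $M_t^Tp=g_t$. In both cases

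$$\min\{\|M_t^Tp\|,1\}\lesssim\|u_t^*\|+\|g_t\|.$$

We use (7) for $t\le N-r$ and monotonicity of $\pi_t$ for the last $r$ terms to get

$$\sum_{t=0}^N\min\{\pi_t(p),1\}^2\lesssim V. \tag{10}$$

By Lemma 1, the sum is at most $c_1\theta$ for a constant $c_1$. This defines $T$. If $T\le N$, then $\pi_T(p)<1$, since otherwise the sum would be at least $T+1>c_1\theta$.

Define $e_t=\pi_t(p)$ for $t\le T$ and $e_t=\alpha^{t-T}\pi_T(p)$ for $t>T$. Then $e_{t+1}\le\alpha e_t$ and $\pi_t(p)\le e_t$. Also (10) holds with $e_t$ in place of $\pi_t(p)$.

*Step 2: decomposition along facets.* The vector $p$ lies in the normal cone of a vertex of $P_T$. By Carathéodory's theorem, $p=\sum_{i=1}^rp^i$, where the $p^i$ are nonnegative multiples of facet normals at that vertex. Put $q^i=q(p^i)$ and $q=\sum_iq^i$.

Write the vertex as $\sum_{t<T}M_tv_t$ with $v_t\in\mathcal U_t$. For each $t<T$, the point $v_t$ maximizes all the functionals $M_t^Tp^i$ over $\mathcal U_t$. Hence

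$$q_t\in\mathcal S_t(M_t^Tp)\qquad(t<T).$$

For $t<\min\{T,N\}$ we have $d_u^Tq_t=h_t(M_t^Tp)$ and $d_u>0$. Therefore

$$\|M_t^Tp^i\|\lesssim\|q^i_t\|\le\|q_t\|\lesssim\|M_t^Tp\|.$$

By (7), $\pi_t(p^i)\lesssim\pi_t(p)$ for $t\le\min\{T,N\}-r$. By (6), this extends to $t\le T$, and then $\pi_t(p^i)\lesssim e_t$ for all $t$. Thus $\|q_t^i\|\lesssim e_t$ for all $t$.

*Step 3: a multiplier close to $q$.* Choose $\mu_t\in\mathcal S_t(M_t^Tp-g_t)$, nearest to $q_t$ if $t<T$ and of least norm if $t\ge T$. Then $\mu$ is complementary to $s(\mathbf y^*)$.

Every vector in $\ker\mathbf A$ has the form $Y\omega$ with $M\omega=0$, and

$$(Y\omega)^T(\mathbf H\mathbf y^*+\mathbf C^T\mu)=p^TM\omega=0.$$

So $\mathbf H\mathbf y^*+\mathbf C^T\mu\in\operatorname{range}\mathbf A^T$.

For $t<T$ we have $\|\mu_t-q_t\|\lesssim\|g_t\|$. For $t\ge T$ we have $\|\mu_t-q_t\|\lesssim\|g_t\|+e_t$, with $e_t<1$. Hence there is a constant $\tau\ge1$ such that

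$$\|\mu-q\|_\infty\le\tau,\qquad\|\mu-q\|^2\lesssim V,\qquad\|\min\{q^i,\tau\}\|^2\lesssim V. \tag{11}$$

Let $\mathcal I=\{i\mid\|q^i\|_\infty>\tau\}$. If $\mathcal I$ is nonempty, then $e_0\gtrsim1$, so $V\gtrsim1$ by (10). Geometric decay of $e_t$ then gives

$$\|\min\{q^i,\tau\}\|_1\lesssim\#\{t\le N\mid e_t\ge1\}+1\lesssim V\qquad(i\in\mathcal I). \tag{12}$$

*Step 4: the new multipliers.* To the original inequalities we assign

$$\mu^\circ=\mu-\sum_i(q^i-\tau)_+=(\mu-q)+\sum_i\min\{q^i,\tau\}.$$

Since $\sum_i(q^i-\tau)_+\le(q-\tau)_+\le\mu$, we have $0\le\mu^\circ\le\mu$. Thus $\mu^\circ$ is complementary, and $\|\mu^\circ\|^2\lesssim V$ by (11).

For $i\in\mathcal I$, Lemma 2 represents $\min\{q^i,\tau\}$ by a vector $\xi^i\ge0$, with $\|\xi^i\|^2\lesssim V$ by (12). We assign $\sqrt{f(T)}\,\xi^i$ to the rows (9) of the facet of $p^i$, and zero to all other new rows.

If $\xi_j^i>0$, every entry $l$ deleted in row $j$ has $q^i_l>\tau$. Then $\mu_l>0$ and $s_l(\mathbf y^*)=0$. By (8), row $j$ is active at $\mathbf y^*$, so complementarity holds.

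Stationarity requires

$$-\mathbf A^T\lambda=\mathbf H\mathbf y^*+\mathbf C^T\Big(\mu^\circ-\sum_{i\in\mathcal I}\min\{q^i,\tau\}\Big)=\mathbf H\mathbf y^*+\mathbf C^T\mu-\sum_{i\in\mathcal I}\mathbf C^Tq^i .$$

The last expression lies in $\operatorname{range}\mathbf A^T$, so such a $\lambda$ exists. The middle expression shows that $\|\mathbf A^T\lambda\|^2\lesssim V$. A stabilizing feedback provides a right inverse of $\mathbf A$ whose norm is bounded uniformly in $N$. Hence $\|\lambda\|^2\lesssim V$. All KKT conditions hold, and the bound follows. □

## IV. Algorithm iteration bounds

### A. Iteration bound with redundant constraints

*Theorem 2:* Under Assumption 1, for all $N\ge r$ and $\beta\in(0,1]$, the facet preconditioner of order $c_1\theta$ has iteration count at most a constant times

$$\sqrt{f(c_1\theta)/\epsilon}\ \lesssim\ \theta^{(r-1)/2}/\sqrt\epsilon .$$

It has $O(Nf(c_1\theta))$ rows, and one iteration takes $O(Nf(c_1\theta))$ flops.

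*Proof.* The Jacobian of the new rows is the stack of the $f(T)$ matrices $-f(T)^{-1/2}G(q(p))\mathbf C$. By Lemma 2 its norm is at most $\|\mathbf C\|$, so $L\lesssim1$. The count follows from (4), Theorem 1 and (5).

Each certificate has $O(N)$ entries and so gives $O(N)$ rows. Once its entries are sorted offline, products with $G(q)$ and $G(q)^T$ are running sums. □

*Remark 1:* Let $\mathbf y^k$ minimize the Lagrangian at $\nu^k$. The Lagrangian at $\mathbf y^*$ equals $D(\nu^k)+J(\mathbf y^k-\mathbf y^*)$ and is at most $V_N(\bar x)$. So the same count guarantees the primal accuracy $J(\mathbf y^k-\mathbf y^*)\le\epsilon J(\mathbf y^*)$.

*Remark 2:* For $r=1$ we have $f=2$. Then $O(1/\sqrt\epsilon)$ iterations and $O(N/\sqrt\epsilon)$ flops suffice on all of $\mathbb X_N$.

### B. Lower bound without redundant constraints

The next lemma shows that a cheap, nearly feasible trajectory slows the algorithm down. Let $\rho^+$ contain the absolute values of the equality residuals and the positive parts of the inequality residuals.

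*Lemma 3:* For every preconditioner, every feasible $\bar x$ and every $\hat{\mathbf y}$,

$$D(\nu^k)\le J(\hat{\mathbf y})+k\sqrt{2V_N(\bar x)/L}\;\|\rho^+(\hat{\mathbf y},\bar x)\| .$$

*Proof.* The proximal gradient inequality [12, Lemma 2.3] gives

$$-D(\nu^{k+1})+\tfrac L2\|\nu^{k+1}-\nu^k\|^2\le-D(\nu^k)+\tfrac L2\|\zeta^k-\nu^k\|^2 .$$

Since $\|\zeta^k-\nu^k\|\le\|\nu^k-\nu^{k-1}\|$, the energy $-D(\nu^k)+\frac L2\|\nu^k-\nu^{k-1}\|^2$ is nonincreasing (cf. [14]). It starts at zero, and $D(\nu^k)\le V_N(\bar x)$. So each step has length at most $\sqrt{2V_N(\bar x)/L}$. It remains to use $D(\nu^k)\le J(\hat{\mathbf y})+\|\nu^k\|\|\rho^+(\hat{\mathbf y},\bar x)\|$. □

Since $D(0)=0$, every iteration count is at least one. In the lower bounds we may therefore assume that $\theta$ exceeds any given constant. Note that $1-\beta\le e^{1-\theta}$.

We next define the hard initial states. Let $T_2=\lfloor\theta\rfloor$. For a unit vector $p$ and $t<T_2$, let $\mathcal F_t(p)$ be the face of $\mathcal U$ on which $M_t^Tp$ is maximal. Let $\omega(p)_t$ be the average of the vertices of this face, and let $\omega(p)_t=0$ for $t\ge T_2$. Put

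$$\bar x(p)=(\beta M\omega(p),\,0)\in\beta\mathbb X_N .$$

*Lemma 4:* For large $\theta$ and every unit vector $p$, we have $V_N(\bar x(p))\gtrsim\theta$.

*Proof.* Every $\omega$ that is feasible for $\bar x(p)$ satisfies

$$\sum_{t=0}^N\big(h_t(M_t^Tp)-p^TM_t\omega_t\big)\lesssim(1-\beta)+\alpha^{T_2}\lesssim e^{-c\theta}.$$

All terms are nonnegative. Let $\mathcal U$ contain the ball of radius $\varrho$ about zero. Then term $t<N$ is at least $(\varrho-\|u_t\|)\|M_t^Tp\|$.

By (6) and (7), each window $\{t,\dots,t+r-1\}$ with $t+r\le N$ contains an index $j$ with $\|M_j^Tp\|\gtrsim\alpha_0^t$. If $t$ is at most a sufficiently small constant times $\theta$, this forces $\|u_j\|\ge\varrho/2$. The number of disjoint such windows is proportional to $\theta$. □

By Lemma 4 we can fix a constant $\eta\in(0,\frac14)$ such that, for every unit vector $p$,

$$J(Y\omega)\le\tfrac14V_N(\bar x(p)) \tag{13}$$

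whenever $\omega$ has at most $3\eta\theta$ nonzero blocks, all of them inputs in $2\,\mathcal U$. Put $T_1=\lceil\eta\theta\rceil$.

*Theorem 3:* Under Assumption 1 there is a constant $c_3>0$ such that every square preconditioner has iteration count $\gtrsim e^{c_3\theta}$.

*Proof.* Fix a unit vector $p$ and write $V=V_N(\bar x(p))$. Set the blocks $t\ge T_1$ of $\beta\omega(p)$ to zero. Restore the image under $M$ by a correction of size $O(\alpha^{T_1})$ to the first $r$ inputs. The resulting trajectory $\hat{\mathbf y}$ satisfies the equalities, and $J(\hat{\mathbf y})\le V/4$ by (13). It violates only input constraints at times $t<r$, each by $O(\alpha^{T_1})$.

Let $l$ be a violated constraint. An input impulse followed by a stabilizing feedback gives a $\mathbf y\in\ker\mathbf A$ with $[\mathbf C\mathbf y]_l=1$ and $\|\mathbf y\|\lesssim1$. The corresponding entry of $\mathcal A\mathbf y$ is $F_{ll}$, so $F_{ll}\lesssim\sqrt L$ by (3). Hence $\|\rho^+(\hat{\mathbf y},\bar x(p))\|\lesssim\sqrt L\,\alpha^{T_1}$. By Lemma 3, $D(\nu^k)\ge V/2$ requires $k\gtrsim\sqrt V\alpha^{-T_1}$. □

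## V. Optimal preconditioning

In this section we show that the square root of the facet count cannot be improved, however many rows are appended. We construct one hard state for each of many facets. These states share most of their input sequence, yet a single row can substantially help at most one of them. To keep distinct facets from being too close to parallel, we make the following assumption.

*Assumption 2:* The entries of $\Lambda$, $\Gamma$ and of the vertices of $\mathcal U$ are algebraic numbers.

This holds in suitable modal coordinates whenever the original data are rational. Let $T_0=\lfloor c_2\theta\rfloor$, where the constant $c_2\in(0,\eta)$ is fixed in Lemma 6. As before, $\theta$ is large.

*Lemma 5:* There are a set $\mathcal P$ of pairwise nonparallel unit facet normals of $P_{T_0}$ and a set $\mathcal G\subseteq\{T_1,\dots,T_2-1\}$ with the following properties.

1. $|\mathcal P|\gtrsim f(T_0)$.
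2. $\mathcal G$ omits at most $\eta\theta$ of the times $T_1,\dots,T_2-1$.
3. For $t\in\mathcal G$, the block $\omega(p)_t$ is the same for all $p\in\mathcal P$.

*Proof.* The face $\mathcal F_t(p)$ is determined by the signs of $p^TM_t(v-v')$, where $v,v'$ range over the vertices of $\mathcal U$. For $t<T_2$, the nonzero functionals among these define a list of $O(\theta)$ hyperplanes.

We use the cutting lemma [15], in the weighted form [16] that allows repetitions. For every $\delta\in(0,1)$, it covers $\mathbb R^r$ by $O(\delta^{-r})$ possibly unbounded simplices, the interior of each meeting at most a fraction $\delta$ of the listed hyperplanes. Choose the constant $\delta$ so that at most $\eta\theta$ hyperplanes meet each interior.

A functional whose hyperplane misses the interior of a simplex has constant sign on the relative interior of each of its faces. The total number of faces is bounded by a constant. So the relative interior of one face contains a constant fraction of the facet normals of $P_{T_0}$. We keep these normals, discarding one from each antipodal pair, and we omit the times of the hyperplanes that meet the interior of that simplex. □

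Let $\chi$ agree with $\beta\omega(p)$ at the times in $\mathcal G$ and vanish elsewhere. It does not depend on $p\in\mathcal P$. Define

$$\hat{\mathbf y}(p)=Y(\beta\omega(p)-\chi).$$

By (13), $J(\hat{\mathbf y}(p))\le V_N(\bar x(p))/4$. Let $\mathcal V$ be the image under $Y$ of the sequences supported on $t<T_0$. Then $\dim\mathcal V\lesssim\theta$.

*Lemma 6:* If $c_2$ is small enough, there is a $\Delta\lesssim e^{-c\theta}$ with the following property. For all distinct $p,p'\in\mathcal P$ there is a $\mathbf v\in\mathcal V$ with $\|\mathbf v\|\le\Delta$ such that $\frac12(\hat{\mathbf y}(p)+\hat{\mathbf y}(p'))+\mathbf v$ is feasible for the initial state $\frac12(\bar x(p)+\bar x(p'))$.

*Proof.* The facet of $P_{T_0}$ with normal $p$ is $\sum_{t<T_0}M_t\mathcal F_t(p)$. So the vectors $M_t(v-v')$, with $t<T_0$ and $v,v'$ vertices of $\mathcal F_t(p)$, span $p^\perp$. Together with the corresponding vectors for $p'$, they span $\mathbb R^r$. Select a basis among them.

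Its determinant is at least $e^{-O(T_0)}$ in modulus, by Liouville's argument. Indeed, let $m$ be a positive integer that turns the entries of $\Lambda^{-1}$, $\Gamma$ and the vertices into algebraic integers. Then $m^{r(T_0+2)}$ times the determinant is a nonzero algebraic integer in a fixed number field. Its conjugates are at most $e^{O(T_0)}$ in modulus, and their product is a nonzero integer.

We have $\|M\chi\|\lesssim\alpha^{T_1}$ and $\beta\ge\frac12$. By Cramer's rule, the coefficients of $2M\chi/\beta$ in this basis are at most $e^{O(T_0)}\alpha^{T_1}$ in modulus. This is $O(e^{-c\theta})$ if $c_2$ is small enough. Thus

$$M(\delta+\delta')=2M\chi/\beta,$$

where $\delta,\delta'$ are supported on $t<T_0$. Their blocks are combinations of vertex differences of $\mathcal F_t(p)$ and $\mathcal F_t(p')$, respectively, with coefficients of size $O(e^{-c\theta})$.

Since $\omega(p)_t$ gives every vertex of its face a weight $\gtrsim1$, we have $\omega(p)_t+\delta_t\in\mathcal U$. The same holds for $p'$. Hence

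$$\tfrac\beta2\big(\omega(p)+\delta+\omega(p')+\delta'\big)-\chi$$

lies in $\Omega$, and $M$ maps it to $\frac\beta2M(\omega(p)+\omega(p'))$. We take $\mathbf v=\frac\beta2Y(\delta+\delta')$. □

*Theorem 4:* Under Assumptions 1 and 2, for all $N\ge r$, $\beta\in(0,1]$ and $\epsilon\le\frac12$,

$$\sqrt{f(c_2\theta)}\ \lesssim\ k^*(\epsilon,\beta)\ \lesssim\ \sqrt{f(c_1\theta)/\epsilon}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, fix any preconditioner and count each equality as two opposite inequalities. Let row $j$ have gradient $a_j$ with respect to $\mathbf y$, and let $\rho_j(p)$ be its residual at $(\hat{\mathbf y}(p),\bar x(p))$. By (3),

$$\sum_ja_ja_j^T\preceq2L\mathbf H. \tag{14}$$

The trajectory $\hat{\mathbf y}(p)+Y\chi$ is feasible for $\bar x(p)$. Hence

$$\rho_j(p)\le|a_j^TY\chi|\qquad(p\in\mathcal P).$$

Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Residuals are affine in $(\mathbf y,\bar x)$, so Lemma 6 gives

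$$\rho_j(p)+\rho_j(p')\le2\Delta\|\Pi a_j\|\qquad(p\ne p').$$

Therefore, for each row $j$, at most one $p\in\mathcal P$ has $\rho_j(p)>\Delta\|\Pi a_j\|$. Summing and using (14),

$$\sum_{p\in\mathcal P}\sum_j(\rho_j(p))_+^2\le\sum_j(a_j^TY\chi)^2+|\mathcal P|\Delta^2\sum_j\|\Pi a_j\|^2\lesssim L\theta\,(1+|\mathcal P|\Delta^2).$$

Here we used $\|Y\chi\|^2\lesssim\theta$ and $\dim\mathcal V\lesssim\theta$. By (5), $|\mathcal P|\Delta^2\lesssim1$. So some $p\in\mathcal P$ satisfies

$$\|\rho^+(\hat{\mathbf y}(p),\bar x(p))\|^2\lesssim L\theta/f(T_0).$$

For this $p$, put $V=V_N(\bar x(p))$. Lemma 3 and $\theta\lesssim V$ give

$$D(\nu^k)\le V\Big(\tfrac14+O\big(k/\sqrt{f(T_0)}\big)\Big).$$

Reaching $D(\nu^k)\ge V/2$ thus requires $k\gtrsim\sqrt{f(T_0)}$. □

*Remark 3:* The lower bound uses only that the rows are affine in $(\mathbf y,\bar x)$ and valid for all feasible pairs. Lemma 3 uses only that the momentum coefficients lie in $[-1,1]$. Hence Theorems 3 and 4 also give lower bounds for the plain gradient method and for adaptive resets of the momentum.

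For most single-input plants the facet count can be evaluated.

*Corollary 1:* Let Assumptions 1 and 2 hold, let the input be scalar, and suppose that no quotient of two distinct eigenvalues of $\Lambda$ is a root of unity. Then, for each fixed $\epsilon\le\frac12$ and with constants depending on $\epsilon$,

$$k^*(\epsilon,\beta)\asymp\min\Big\{N,\ 1+\log\frac1{1-\beta}\Big\}^{(r-1)/2}.$$

*Proof.* By Theorem 4 and (5), it suffices to show that $f(T)\gtrsim T^{r-1}$ for large $T\le N$. Here $P_T$ is a zonotope, and every hyperplane spanned by its generators $M_0,\dots,M_{T-1}$ gives two facets.

For $p\ne0$, the sequence $p^TM_t$ is a nonzero nondegenerate linear recurrence of order at most $r$. By Schmidt's theorem [17], it has at most $m_r$ zeros, where $m_r$ depends only on $r$. So no hyperplane through the origin contains more than $m_r$ generators. There are then at least $(T-m_r)^{r-1}$ independent ordered $(r-1)$-tuples of generators, and each hyperplane is spanned by at most $m_r^{r-1}$ of them. □

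## VI. Examples

Consider first $x_{t+1}=2x_t+u_t$ with $|u_t|\le1$ and $x_N=0$. The certificate of the facet $\bar x\le1-2^{-N}$ gives the identity

$$\sum_{t<N}2^{-t-1}(1+u_t)-2^{-N}x_N=1-2^{-N}-\bar x .$$

Up to the dynamics and constant factors, the rows (9) of the two facets are

$$1-2^t(1-\bar x)\ \le\ x_t\ \le\ 2^t(1+\bar x)-1,\qquad t=0,\dots,N-1.$$

These rows say that the state lies between the two trajectories with saturated input. They exclude no feasible trajectory. Yet the $2N$ rows (9) reduce the iteration count on $\mathbb X_N$ from exponential in $N$, for the best square preconditioner, to $O(1/\sqrt\epsilon)$.

Next let $\Lambda=\operatorname{diag}(2,3,5)$, $\mathcal Z=\{0\}$ and $\beta=1$, and fix $\epsilon$. With $\Gamma=(1,1,1)^T$ and $|u_t|\le1$, Corollary 1 gives $k^*\asymp N$. With $\Gamma=I$ and $\|u_t\|_\infty\le1$, every $P_T$ is a box, so $k^*$ is bounded. The optimal count is therefore not determined by the unstable eigenvalues alone.

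## VII. Conclusions and future work

For input-constrained MPC of unstable plants with no eigenvalue on the unit circle, redundant constraints reduce the iteration count of the dual fast gradient method exponentially. For algebraic data and fixed accuracy, the best achievable count lies between the square roots of the facet counts of two controllable sets, whose horizons differ by a constant factor.

The results concern iterations in exact arithmetic. For $r\ge2$ the number of rows can grow like $N\theta^{r-1}$, and we do not claim that the total number of flops is optimal. We have also not shown that the factor $1/\sqrt\epsilon$ is necessary. Active state constraints and eigenvalues on the unit circle remain open.
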